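# Thresholds on the modified secant correction for accelerated conjugate gradient methods with exact line search

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The correction $\theta$ in the modified secant equation vanishes on quadratics. We ask how large $|\theta|/s^Ty$ may be before the conjugate gradient method with exact line search loses its $\sqrt\kappa$ rate on uniformly convex functions of condition number $\kappa$. If this ratio is at most $1/(50\sqrt\kappa)$ for all pairs of points, the Fletcher–Reeves method halves the initial error within $\lceil3\sqrt\kappa\rceil$ iterations. The order $\kappa^{-1/2}$ is sharp when the dimension is unrestricted. For the Polak–Ribière–Polyak method without restarts, the threshold is far smaller. Halving takes at most $\kappa^{1/2+o(1)}$ iterations if the ratio is $o(\kappa^{-1}\log\kappa)$, and can take $\Omega(\kappa)$ iterations, in three variables, if it is $O(\kappa^{-1}\log\kappa)$.

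**KEYWORDS:** conjugate gradient method; modified secant equation; exact line search; condition number; worst-case complexity

## I. INTRODUCTION

The conjugate gradient method minimizes a function $f$ with gradient $g$ by the iteration
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1.1}$$
Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Fletcher–Reeves (FR) and Polak–Ribière–Polyak (PRP) formulae are
$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.$$
Under exact line search, the Hestenes–Stiefel and Liu–Storey formulae coincide with PRP. On a convex quadratic with condition number $\kappa$, all of them halve the error in $O(\sqrt\kappa)$ iterations.

Zhang, Deng and Chen [2] corrected the secant equation by the quantity
$$\theta(x,z)=6\big(f(x)-f(z)\big)+3\big(g(x)+g(z)\big)^T(z-x).\tag{1.2}$$
With $s=z-x$ and $y=g(z)-g(x)$, Shi, Chen and Zhu [1] replace $y$ by
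$$\bar y^*=y+\rho\frac{|\theta|}{s^Ty}\,y+(1-\rho)\frac{|\theta|}{s^Ts}\,s.\tag{1.3}$$
(The sum of gradients in (1.2) is misprinted as a difference in [1].) The two multipliers in (1.3) measure how far $f$ is from a quadratic, and the analysis in [1] needs only that they are bounded. This suggests a question: *how small must they be for the classical formulae to keep the speed that they have on quadratics?*

For general uniformly convex functions, the worst-case bounds of Das Gupta, Freund, Sun and Taylor [3] for FR and PRP are no better than that of steepest descent. Karimi and Vavasis [4] obtain acceleration by adding accelerated gradient steps. The rounding error analyses of Paige [5] and Greenbaum [6] treat linear problems. To yield the $\sqrt\kappa$ rate, they need perturbations smaller than the least eigenvalue by a factor that grows with the number of steps. Dai and Kou [7] use a quantity like $\theta$ as a restart test.

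Crowder and Wolfe [8] and Powell [9] showed that a wrong first direction can destroy finite termination on quadratics. The example closest to our Theorem 4.1 is due to Kuruzov, Dorofeev and Gasnikov [10]. They slow down a plane search in three variables by a perturbation that adds $O(\sqrt\kappa)$ times the least eigenvalue to the Lipschitz constant.

In this paper we find the order of the threshold on $|\theta|/s^Ty$ for both formulae, under exact line search. We also show that FR tolerates $|\theta|/s^Ts$ up to a fixed fraction of the convexity modulus, whatever $\kappa$ is. To our knowledge these results are new. They reverse, for nearly quadratic functions, the usual preference for PRP over FR [11].

## II. ASSUMPTIONS AND BASIC IDENTITIES

**H 2.1** *The function $f$ is continuously differentiable on $\mathbb R^n$, and $s^Ty\ge M\|s\|^2$ and $\|y\|\le L\|s\|$ for all pairs of points, where $M>0$. We put $\kappa=L/M$.*

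**H 2.2** *There are $\delta,\eta\ge0$ such that $|\theta|\le\delta\,s^Ty+\eta M\|s\|^2$ for all pairs of points.*

For $f\in C^2$, integration by parts gives
$$\theta=3\int_0^1(2v-1)\,s^T\nabla^2f(x+vs)\,s\,dv.\tag{2.1}$$
For example, H 2.2 holds with $\delta=0$ and $\eta=1/100$ if the Hessian stays within $M/150$ of a fixed matrix.

**Algorithm:**

*Step 0.* Choose $x_0$ and one of the two formulae for $\beta_k$. Set $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise compute $d_k$ by (1.1).

*Step 2.* Let $x_{k+1}$ minimize $f$ on the line $x_k+\mathbb Rd_k$. Increase $k$ and return to Step 1.

In Sections II and III we normalize so that $f$ has its minimum $0$ at the origin. We use the standard consequences of H 2.1:
$$\|y\|^2\le L\,s^Ty,\qquad \|g(x)\|^2\ge2Mf(x),\qquad M\|x\|^2\le2f(x).\tag{2.2}$$
Put
$$t_k=f(x_k)-\min f,\quad \Delta_k=s_k^Ty_k,\quad u_k=-\frac{d_k}{\|g_k\|^2},\quad \sigma_k=\|u_k\|^2,\quad m_k=u_k^Tx_{k+1},$$
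with $u_{-1}=0$. Write $\beta_k=(1-\varepsilon_k)\beta_k^{FR}$ and $\varepsilon_0=0$. Thus $\varepsilon_k=0$ for FR, and $\varepsilon_k=g_k^Tg_{k-1}/\|g_k\|^2$ for PRP.

**Proposition 2.1** *Any sequences satisfying (1.1), $\alpha_k>0$ and $g_{k+1}^Td_k=0$ satisfy $\Delta_k=\alpha_k\|g_k\|^2$, $s_k=-\Delta_ku_k$ and*
$$\sigma_k=(1-\varepsilon_k)^2\sigma_{k-1}+\|g_k\|^{-2},\tag{2.3}$$
$$m_k=(1-\varepsilon_k)m_{k-1}+\frac{g_k^Tx_k}{\|g_k\|^2}-\Delta_k\sigma_k.\tag{2.4}$$
*For $k\ge1$ they also satisfy*
$$g_{k+1}^Tg_k=(1-\varepsilon_k)\|g_k\|^2\,\frac{y_k^Ts_{k-1}}{\Delta_{k-1}},\qquad y_{k-1}^Ts_k=\alpha_k\big(g_k^Tg_{k-1}-\varepsilon_k\|g_k\|^2\big).\tag{2.5}$$

Proof. The first two claims follow from $g_k^Td_k=-\|g_k\|^2$. By (1.1),
$$u_k=(1-\varepsilon_k)u_{k-1}+g_k/\|g_k\|^2,$$
and the two terms are orthogonal. This gives (2.3). Its inner product with $x_k$ gives (2.4), and its inner products with $g_{k+1}$ and $y_{k-1}$ give (2.5). ∎

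For FR, (2.3) is Zoutendijk's recursion [12]. For quadratics, relations like (2.4) go back to Hestenes and Stiefel [13].

**Proposition 2.2** *Under H 2.1 and H 2.2 with $\delta+\eta\le0.03$, the iterates satisfy*
$$0.99\,\Delta_k\le2(t_k-t_{k+1}),\qquad 1.01\,g_k^Tx_k\ge2t_k,\tag{2.6}$$
$$3|y_k^Ts_{k-1}-y_{k-1}^Ts_k|\le\delta\big(2\Delta_{k-1}+2\Delta_k+y_k^Ts_{k-1}+y_{k-1}^Ts_k\big)+3\eta M\big(\|s_{k-1}\|^2+\|s_k\|^2\big).\tag{2.7}$$

Proof. We have $|\theta|\le0.03\,s^Ty$. Apply this to $\theta(x_k,x_{k+1})=6(t_k-t_{k+1})-3\Delta_k$ and $\theta(x_k,0)=6t_k-3g_k^Tx_k$ to get (2.6). For (2.7), apply H 2.2 to each term on the left of
$$\theta(x_{k-1},x_{k+1})-\theta(x_{k-1},x_k)-\theta(x_k,x_{k+1})=3(y_k^Ts_{k-1}-y_{k-1}^Ts_k).\qquad∎$$

## III. ACCELERATED CONVERGENCE OF THE ALGORITHM

Both upper bounds rest on the Cauchy–Schwarz inequality
$$N^2\le\sum_{k<N}\|g_k\|^2\cdot\sum_{k<N}\|g_k\|^{-2}.\tag{3.1}$$

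**Lemma 3.1** *Assume H 2.1 and H 2.2 with $\delta+\eta\le0.03$. If the FR iterates satisfy $t_N>t_0/2$, then $M\sigma_{N-1}\sum_{k<N}\Delta_k\le4.3$.*

Proof. For $j<N$ we have $t_j-t_N\le t_j/2$. By (2.3), (2.4) and (2.6),
$$m_{N-1}=\sum_{j<N}\|g_j\|^{-2}\Big(g_j^Tx_j-\sum_{i=j}^{N-1}\Delta_i\Big)\ge\Big(\frac2{1.01}-\frac1{0.99}\Big)\sum_{j<N}\frac{t_j}{\|g_j\|^{2}}\ge0.97\,\sigma_{N-1}t_N.$$
By (2.2), $m_{N-1}^2\le2\sigma_{N-1}t_N/M$. Hence $M\sigma_{N-1}t_N\le2/0.97^2$. Finally, $\sum_{k<N}\Delta_k\le2t_N/0.99$. ∎

**Theorem 3.1** *Assume H 2.1 and H 2.2 with $\delta\le1/(50\sqrt\kappa)$ and $\eta\le1/100$, and let $N=\lceil3\sqrt\kappa\rceil$. From every $x_0$, the FR method halves the error within $N$ iterations. If it is restarted every $N$ iterations, then $t_k\le2^{-\lfloor k/N\rfloor}t_0$.*

Proof. Suppose that $t_N>t_0/2$. Put $\omega_k=g_{k+1}^Tg_k/\Delta_k$, so that $\omega_0=0$, and let $\ell=L+2\max_{k<N}\omega_k$. The first inequality of (2.2) gives
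$$\|g_k\|^2+\|g_{k+1}\|^2\le\ell\Delta_k\qquad(k<N).\tag{3.2}$$
Multiply (2.7) by $\|g_k\|^2/(\Delta_{k-1}\Delta_k)$. By (2.5), this turns $y_k^Ts_{k-1}$ into $\omega_k$ and $y_{k-1}^Ts_k$ into $\omega_{k-1}$. Using (3.2), $\omega_j\le\ell/2$ and $\|s_j\|^2\le\Delta_j^2\sigma_{N-1}$, we obtain
$$3|\omega_k-\omega_{k-1}|\le\ell\big(5\delta+3\eta M\sigma_{N-1}(\Delta_{k-1}+\Delta_k)\big).$$
Sum over $1\le k<N$. Lemma 3.1 and $N\le4\sqrt\kappa$ give
$$\ell\le L+\ell\Big(\frac{10}3\delta N+17.2\,\eta\Big)\le L+\frac\ell2.$$
So $\ell\le2L$. Now (3.1), (3.2) and Lemma 3.1 give
$$N^2\le2L\sigma_{N-1}\sum_{k<N}\Delta_k\le8.6\,\kappa,$$
a contradiction. ∎

**Lemma 3.2** *Assume H 2.1 and H 2.2 with $\delta\le1/(50\sqrt\kappa)$ and $\eta=0$. If the PRP iterates satisfy $t_N>t:=t_0/2$, then*
$$\sum_{k<N}\Delta_k\le3t,\qquad \sum_{k<N}\|g_k\|^2\le6Lt,\qquad \sum_{k<N}|\varepsilon_k|\le9\delta\kappa.$$

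Proof. The first bound follows from (2.6). Put $c_k=|g_{k+1}^Tg_k|$ and $c_{-1}=0$. We show by induction on $k<N$ that
$$\|g_k\|^2+\|g_{k+1}\|^2\le2L\Delta_k,\qquad c_k\le\delta c_{k-1}+5\delta L\Delta_k.\tag{3.3}$$
The case $k=0$ follows from $c_0=0$ and (2.2). Whenever (3.3) holds up to an index, the sum of the $c_j$ up to that index is at most $18\delta Lt$.

Let $k\ge1$. By (2.5), $y_{k-1}^Ts_k=0$, so (2.7) gives $|y_k^Ts_{k-1}|\le\delta(\Delta_{k-1}+\Delta_k)$. The induction hypothesis gives
$$|1-\varepsilon_k|\,\|g_k\|^2\le\|g_k\|^2+c_{k-1}\le3L\Delta_{k-1}.$$
Hence, by (2.5) and $\|g_k\|^2\ge2Mt$,
$$c_k\le\delta(\|g_k\|^2+c_{k-1})+3\delta L\Delta_k\le(\delta+9\delta^2\kappa)\|g_k\|^2+3\delta L\Delta_k.$$
Insert the last bound in $\|g_k\|^2+\|g_{k+1}\|^2\le L\Delta_k+2c_k$ to get the first part of (3.3). The middle bound then gives the second part.

The lemma follows on summing, since $|\varepsilon_k|\le c_{k-1}/(2Mt)$. ∎

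**Theorem 3.2** *Assume H 2.1 and H 2.2 with $\delta\le1/(50\sqrt\kappa)$ and $\eta=0$. From every $x_0$, the PRP method halves the error within $\lceil140\sqrt\kappa\,e^{32\delta\kappa}\rceil$ iterations.*

Proof. Suppose that $t_N>t=t_0/2$. By (2.2), $|m_k|\le2\sqrt{t\sigma_k/M}\le t\sigma_k/2+2/M$. Therefore
$$Y_k:=t\sigma_k-m_k+4/M\ \ge\ t\sigma_k/2+2/M\ \ge\ |m_k|.$$
For $k<N$, convexity gives $g_k^Tx_k\ge t$. So (2.3) and (2.4) imply
$$Y_k\le(1+5|\varepsilon_k|+2\varepsilon_k^2)Y_{k-1}+\Delta_k\sigma_k,\qquad t\sigma_k\le2(1+|\varepsilon_k|)^2Y_{k-1}.$$
Thus $Y_k\le Y_{k-1}\exp(5|\varepsilon_k|+2\Delta_k/t)$, with $Y_{-1}=4/M$. Lemma 3.2 yields $t\sigma_k\le8e^{6+45\delta\kappa}/M$. By (2.3),
$$\sum_{k<N}\|g_k\|^{-2}\le\sum_{k<N}\big(\sigma_k-\sigma_{k-1}+2|\varepsilon_k|\sigma_{k-1}\big)\le(1+18\delta\kappa)\max_{k<N}\sigma_k.$$
Now (3.1) gives $N^2\le48e^6\kappa\,e^{63\delta\kappa}$, and $48e^6<140^2$. ∎

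## IV. WORST-CASE EXAMPLES

We first prescribe the iterates and gradients, and then fit a function to them. Write $\|x\|_A^2=x^TAx$.

**Lemma 4.1** *There is an absolute constant $C_0$ with the following property. Let $A$ be positive definite and $\xi\le1/(2C_0)$. Suppose that finitely many points $x_k$, vectors $g_k$ and radii $r_k\ge0$ satisfy*
$$\|x_j-x_k\|_A\ge2r_k\quad(j\ne k),\qquad \|g_k-Ax_k\|_{A^{-1}}\le\xi r_k.$$
*Then some $f\in C^\infty$ has $\nabla f(x_k)=g_k$ and $f(x_k)=\frac12\|x_k\|_A^2$, and equals $\frac12\|x\|_A^2$ outside the balls $\|x-x_k\|_A<r_k$. It satisfies H 2.1 with $\kappa=3\operatorname{cond}(A)$, and H 2.2 with $\delta=3C_0\xi$ and $\eta=0$.*

Proof. Fix a smooth cutoff $\chi$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Put
$$f(x)=\tfrac12\|x\|_A^2+\sum_{r_k>0}\chi\big(\|x-x_k\|_A/r_k\big)(g_k-Ax_k)^T(x-x_k).$$
The balls are disjoint, so $(1-C_0\xi)A\preceq\nabla^2f\preceq(1+C_0\xi)A$ with $C_0$ depending only on $\chi$. Now use (2.1). ∎

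Since this $f$ is strictly convex, $g_{k+1}^Td_k=0$ identifies $x_{k+1}$ as the exact line search point.

**Theorem 4.1** *There is an absolute constant $C$ such that the following holds for all large $\kappa$. Some $f\in C^\infty(\mathbb R^3)$ satisfies H 2.1 and H 2.2 with $\delta=C\kappa^{-1}\log\kappa$ and $\eta=0$, and from some $x_0$ the PRP method without restarts has*
$$t_k\ge\tfrac45(1-C/\kappa)^k\,t_0\qquad\text{for all }k.$$

Proof. The idea is to shorten every second step slightly, which drives $\sigma_k$ up to order $\kappa$.

Let $K=\kappa/3$, $A=\operatorname{diag}(1,100,K)$ and $e=(0,0,1)^T$. Fix a small $\mu>0$, and put $B=\mu^{-1}\log K$ and $N=2\lfloor\mu^2K\rfloor$. In parts (a)–(d), the constants in $O$, $\asymp$ and $\gtrsim$ are absolute, and $K$ is large in terms of $\mu$.

*(a) The data.* Use the coordinates $z=A^{1/2}x$ and $\gamma=A^{-1/2}g$. Let $d_k$ be given by the PRP formula, and let $q_k$ be the unit vector along $A^{1/2}d_k$. Put $a_k=-\gamma_k^Tq_k>0$ and $\nu_k=e^Tq_k$. Since $a_k^2\sigma_k=q_k^TA^{-1}q_k$,
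$$(1-\nu_k^2)/100\le a_k^2\sigma_k\le1.\tag{4.1}$$
Start from $z_0=\gamma_0=(10,\,1,\,\sqrt{10100}/K)^T/\sqrt{101}$. For even $k$ define
$$\gamma_{k+1}=\gamma_k+a_kq_k,\qquad z_{k+1}=z_k+(1-\tau_k)a_kq_k,\qquad z_{k+2}=\gamma_{k+2}=z_{k+1}+a_{k+1}q_{k+1}.$$
Here $\tau_k=B/K$ before the first even index $k_1$ with $\sigma_{k_1}\ge\mu K$, and $\tau_k=0$ from $k_1$ on.

We have $\gamma_{k+1}\perp q_k$. By (2.5), $q_{k+1}\perp q_k$, and so $\gamma_{k+2}\perp q_{k+1}$. Thus the line search condition holds at every step.

We claim that for even $k\le N$,
$$\|z_k\|^2\ge0.9,\quad a_k^2\le\tfrac1{50},\quad 0.4\le\nu_k^2\le0.6,\quad |e^Tz_k|\le\tfrac{a_k}{10},\quad\sigma_k\le2\mu K.\tag{4.2}$$
This holds for $k=0$, where $\nu_0^2=\frac12$, $a_0^2=200/101^2+o(1)$ and $\sigma_0\asymp1$.

*(b) One pair of steps.* Assume (4.2) at $k$ and write $a=a_k$. By (4.1), $a^2\asymp1/\sigma_k$ and $Ka^2\gtrsim1/\mu$. The number $h=e^T\gamma_{k+1}$ has the sign of $\nu_k$, and $0.5a\le|h|\le0.88a$. Also $A\gamma_{k+1}=Khe+O(1)$.

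The vector $q_{k+1}$ is the normalized projection of $-A\gamma_{k+1}$ onto $q_k^\perp$. Hence
$$a_{k+1}=\frac{|h|}{\sqrt{1-\nu_k^2}}+O\Big(\frac1{Ka}\Big)\in[0.5a,\,1.5a].$$
Since $\nu_{k+1}^2\le1-\nu_k^2$, (4.1) gives $\sigma_{k+1}\asymp\sigma_k$.

Let $w$ be a unit normal to $q_k$ and $q_{k+1}$. Then $w^TA\gamma_{k+1}=0$, so $e^Tw=O(1/(Ka))$. Moreover,
$$z_{k+2}=\zeta w-\tau_kaq_k,\qquad\zeta^2=\|z_k\|^2-a^2-a_{k+1}^2\ge0.8.$$
It follows that
$$e^Tz_{k+2}=O\big(1/(Ka)+\tau_ka\big),\qquad\|g_{k+2}\|^2\asymp1.\tag{4.3}$$
Also $g_{k+2}^Tg_{k+1}=-\tau_ka\,(Kh\nu_k+O(1))$, and therefore
$$-\varepsilon_{k+2}\asymp\tau_kK/\sigma_k.\tag{4.4}$$
By (2.3) and (4.1), $a_{k+2}\le(1-\varepsilon_{k+2})a_{k+2}\le\sigma_{k+1}^{-1/2}=O(a)$.

By (2.5), $q_{k+2}$ is orthogonal to $a_{k+1}q_{k+1}-\tau_kaq_k$, so $q_{k+2}^Tq_{k+1}=O(\tau_k)$. From $q_{k+2}^Tz_{k+2}=-a_{k+2}$ we get $q_{k+2}^Tw=O(a_{k+2}+\tau_k)$. Expanding $q_{k+2}$ in the basis $q_k,q_{k+1},w$ gives
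$$|\nu_{k+2}|=|\nu_k|+O(\tau_k+a_{k+2}^2+1/K).\tag{4.5}$$
The first identity of (2.5) gives
$$g_{k+3}^Tg_{k+2}=(1-\varepsilon_{k+2})\|g_{k+2}\|^2\,\frac{a_{k+2}}{a_{k+1}}\,q_{k+2}^Tq_{k+1}=O(\tau_k).\tag{4.6}$$

*(c) Closing the induction.* By (2.3) and (4.4), $\sigma_2\asymp B^2$. While $\sigma_{k+2}\gtrsim B^2$, we have $\|g_{k+3}\|^2\ge\|z_{k+2}\|^2-a_{k+2}^2\gtrsim1$, so (4.6) gives $\varepsilon_{k+3}=O(\tau_k)$. In particular $\sigma_3\asymp B^2$.

For even $k\ge2$, (2.3) and (4.4) give $\sigma_{k+2}-\sigma_{k+1}\asymp1+\tau_kK$. The factor $(1-\varepsilon_{k+3})^2$ changes $\sigma_{k+2}$ by only $O(\mu\tau_kK)$. Hence
$$\sigma_{k+3}-\sigma_{k+1}\asymp1+\tau_kK.$$
Throughout the range covered by the induction, it follows that:

- $\sigma_j\asymp B^2+jB$ for $2\le j\le k_1$, and this phase has $O(\mu K/B)$ steps;
- $\mu K\lesssim\sigma_j\le\mu K+O(B+N)\le2\mu K$ for $k_1\le j\le N$.

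Consequently $\sum\tau_j=O(\mu)$ and
$$\sum_{j\ge2}a_j^2\le\sum_{j\ge2}\frac1{\sigma_j}=O\Big(\frac{\log K}B+\frac N{\mu K}\Big)=O(\mu).$$
Together with $a_0^2+a_1^2\le0.065$ and (4.5), this gives all of (4.2) at $k+2$ except the fourth condition. For that one, (4.3) bounds $|e^Tz_{k+2}|/a_{k+2}$ by $O(B^2/K)$ if $k=0$ and by $O(\mu)$ otherwise. The claim is proved.

*(d) Separation.* For $i\le j\le N$, the estimates above give
$$a_j\lesssim a_i,\qquad\|s_j\|\asymp a_j,\qquad\|z_j\|^2-\|z_{j+1}\|^2\asymp a_j^2,\qquad|e^Tz_j|\lesssim a_j.$$
For odd $j$ they also give $|e^Tz_j|\asymp a_j$. Since $\beta_j>0$, the angle between $d_{j-1}$ and $d_j$ is acute, with sine $1/(\|g_j\|\sqrt{\sigma_j})=O(a_j)$.

Let $i<j$. If $a_i+\dots+a_{j-1}$ is below a small absolute constant, the steps in between lie within angle $\pi/3$ of $d_i$. Then $\|z_i-z_j\|\ge\|x_i-x_j\|\gtrsim a_j$. Otherwise $\|z_i\|^2-\|z_j\|^2\gtrsim a_j$. In both cases $\|z_i-z_j\|\gtrsim a_j$.

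If $i$ is odd and $a_j/a_i$ is small, the third coordinates give $\|z_i-z_j\|\gtrsim a_i$. Thus each $z_k$ with $k$ odd is at distance $\gtrsim a_k$ from all the other points.

*(e) The function.* Constants may now depend on the fixed number $\mu$. We have $\gamma_k=z_k$ except at odd $k<k_1$, where $\|\gamma_k-z_k\|=O(a_kB/K)$. Apply Lemma 4.1 to $x_0,\dots,x_N$, with $r_k=ca_k$ at these indices and $r_k=0$ elsewhere. This gives $\delta=O(\kappa^{-1}\log\kappa)$.

We have $k_1\le N/2$ and $\|z_{N/2}\|^2-\|z_N\|^2\asymp\mu$. So for small $c$, the function $f$ equals $\frac12\|x\|_A^2$ on a neighbourhood of $\{\|z\|\le\|z_N\|\}$. This set is therefore a level set and contains all later iterates. Also $t_N\ge\frac45t_0$.

For $k\ge N$, (2.5) gives $\varepsilon_k=0$, and we have $g_k^Tx_k=2t_k$ and $\Delta_k=2(t_k-t_{k+1})$. By (2.3) and (2.4), $2\sigma_kt_{k+1}-m_k$ is constant for $k\ge N-1$. Since $m_k^2\le2\sigma_kt_{k+1}$ and $\sigma_{N-1}t_N\asymp K$, it follows that $\sigma_kt_{k+1}\gtrsim K$ for all such $k$. By (4.1), $t_k-t_{k+1}=a_k^2/2=O(t_{k+1}/K)$ for $k\ge N$. ∎

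For large $\kappa$ this function satisfies the hypotheses of Theorem 3.1. From the same starting point, FR halves the error in $\lceil3\sqrt\kappa\rceil$ iterations while PRP needs $\Omega(\kappa)$. We next show that the order of $\delta$ in Theorem 3.1 cannot be improved.

**Theorem 4.2** *For every $\Lambda>0$ there is $C_\Lambda$ such that the following holds for all large $\kappa$. Some $C^\infty$ function, in a dimension depending on $\kappa$ and $\Lambda$, satisfies H 2.1 and H 2.2 with $\delta=C_\Lambda/\sqrt\kappa$ and $\eta=0$, and from some $x_0$ the FR method without restarts needs more than $\Lambda\sqrt\kappa$ iterations to halve the error.*

Proof. We start from the usual chain of orthonormal gradients, slowly remove its high frequencies, and then shorten the steps.

Fix $\lambda\in(0,\frac12)$ with $\lambda\le(100\Lambda)^{-2}$. Put
$$K=\lfloor\sqrt{\lambda\kappa/10^5}\rfloor,\qquad n=\lceil40K/\lambda\rceil,\qquad N=\lfloor4K/\lambda\rfloor\ge\Lambda\sqrt\kappa.$$
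Constants in $O(\cdot)$ may depend on $\lambda$. *Negligible* means $O(K^{-p})$ for every $p$. Our vectors are maps from $J=\{0,\dots,n-1\}$ to $\mathbb R^3$.

*(a) A family of filters.* Let $P(\varphi)=2-2\cos\varphi$ and $\mathbf e=(1,0,0)$, and let $\langle\cdot\rangle$ denote the mean over $[-\pi,\pi]$. We need a smooth $H(\tau,\varphi)\in\mathbb R^3$, even and periodic in $\varphi$, such that:

1. $H=\mathbf e$ for $\tau\le1$, and for all $\tau$ when $\varphi$ is near $0$;
2. for $\tau\ge3$, $H$ is independent of $\tau$ and vanishes for $\sqrt\lambda\le|\varphi|\le\pi$;
3. $\langle|H|^2\rangle=1$ and $\langle(|H|^2-1)/P\rangle=0$ for all $\tau$.

Take a smooth even $\vartheta(\varphi)$ equal to $0$ for $|\varphi|\le\varphi_1$ and to $\pi/2$ for $|\varphi|\ge2\varphi_1$, where $2\varphi_1<\sqrt\lambda$. The ratio $\langle\sin^2\vartheta/P\rangle/\langle\sin^2\vartheta\rangle$ tends to infinity as $\varphi_1\to0$. For smooth even $F$ supported in $0<|\varphi|<\sqrt\lambda$, the ratio $\langle F^2/P\rangle/\langle F^2\rangle$ takes every value above $1/P(\sqrt\lambda)$. So we can arrange that
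$$\langle F^2\rangle=\langle\sin^2\vartheta\rangle,\qquad\langle F^2/P\rangle=\langle\sin^2\vartheta/P\rangle.$$
Let $H$ run first through $(\cos v\vartheta,\sin v\vartheta,0)$, $0\le v\le1$, and then through $(\cos\vartheta,\cos v\sin\vartheta,F\sin v)$, $0\le v\le\pi/2$. Parametrize both arcs smoothly in $\tau$, with all derivatives zero at their ends. Then properties 1–3 hold.

*(b) The data.* Let $h_k(m)$ be the Fourier coefficients of $H_k=H(k/K,\cdot)$. They are even in $m$ and sum to $\mathbf e$. They decay faster than any power of $|m|$, uniformly in $k$, as do their derivatives in $\tau$. Define
$$U_k(i)=\sum_{j\le k}h_k(i-j)=\mathbf e\,1_{\{i\le k\}}+\psi_k(i-k).$$
The Fourier series of $\psi_k$ is $(H_k-\mathbf e)/(1-e^{-\mathrm i\varphi})$, which is smooth and vanishes near $0$. So $\psi_k$ decays rapidly and has sum zero. Its partial sums have Fourier series $(H_k-\mathbf e)/P$.

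Let $v_k$ be the restriction of $U_k$ to $J$, for $-1\le k\le N$. By Parseval's identity and property 3, up to negligible terms,
$$\|v_k\|^2=k+1+\langle(|H_k|^2-1)/P\rangle=k+1,$$
$$\|v_k-v_{k-1}\|^2=\langle H_k\cdot H_{k-1}\rangle+\langle|H_k-H_{k-1}|^2/P\rangle=1+O(K^{-2}).$$
So $v_{k-1}^T(v_k-v_{k-1})=O(K^{-2})$, and it is zero for $k\le K$.

Put $u_k=\pi_kv_k$, where $\pi_0=1$ and $\pi_k=\pi_{k-1}\|v_{k-1}\|^2/v_{k-1}^Tv_k$. Then $u_k-u_{k-1}\perp u_{k-1}$, $\pi_k-\pi_{k-1}=O(K^{-3})$ and $\pi_k=1+O(K^{-2})$. Define
$$g_k=\frac{u_k-u_{k-1}}{\|u_k-u_{k-1}\|^2}=v_k-v_{k-1}+O(K^{-2}).\tag{4.7}$$
The FR directions of these gradients are $d_k=-\|g_k\|^2u_k$, and $g_{k+1}^Td_k=0$.

Let $b_i=b(i/K)$, where $b$ is smooth and nonincreasing, equal to $1$ on $(-\infty,4]$ and to $\lambda$ on $[5,\infty)$. We also write $b$ for multiplication by $b_i$. Let $(Dx)(i)=x(i)-x(i+1)$, with $x(n)=0$.

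Let $\tilde S$ be the convolution on $\mathbb Z$ with a smooth even symbol that takes values in $[0,1]$, equals $1$ for $|\varphi|\le\sqrt\lambda$ and vanishes for $|\varphi|\ge2\sqrt\lambda$. Let $S$ be its compression to $J$. Set
$$W=I+S(b^{-1}-I)S,\qquad A=D^TWD,\qquad x_0=A^{-1}g_0,\qquad x_{k+1}=x_k-b_kv_k.$$
Note that $I\preceq W\preceq I/\lambda$.

*(c) The spectrum of $A$.* With $w=Dx$,
$$\|x\|_A^2=\|w\|^2+\sum_{i\in J}(b_i^{-1}-1)|(Sw)(i)|^2.$$
On $\mathbb Z$, the operator $\tilde SD$ has norm at most $2\sqrt\lambda$. The boundary at $0$ has a negligible effect on the indices $i\ge4K$. Hence $A\preceq9I$.

Next, $x(i)=\sum_{l\ge i}w(l)=\sum_{l\ge i}(Sw)(l)+O(\|w\|)$, because $\|(I-S)1_{[i,n)}\|=O(1)$. Splitting the sum at $5K$ and using the Cauchy–Schwarz inequality gives $|x(i)|^2\le(6K+2\lambda n)\|x\|_A^2$. Summing over $i$, we get $3\operatorname{cond}(A)\le10^5K^2/\lambda\le\kappa$.

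*(d) The gradients are close to $Ax_k$.* We prove three estimates, in the Euclidean norm, for $0\le k<N$:
$$D^{-T}(g_{k+1}-g_0)=-v_k+O(K^{-1}),\quad D(x_{k+1}-x_0)=-bv_k+O(K^{-1}),\quad Wbv_k=v_k+O(K^{-1}).\tag{4.8}$$
Together they give $\|g_k-Ax_k\|_{A^{-1}}\le\|D^{-T}(g_k-Ax_k)\|=O(K^{-1})$ for $k\le N$.

For the first estimate, $D^{-T}$ takes partial sums and has norm $O(K)$, and $D^{-T}g_0\equiv\mathbf e$. Use (4.7) and
$$U_{k+1}(i)-U_k(i)=h_{k+1}(i-k-1)+(\psi_{k+1}-\psi_k)(i-k).$$
The partial sums of the first term are $\mathbf e-U_k+O(K^{-1})$ in norm. Those of the second are $O(K^{-1})$ in norm.

For the second estimate, $D(x_{k+1}-x_0)(i)=-\sum_{j\le k}b_jh_j(i-j)$ up to negligible terms. If $i>k$, replace $b_jh_j$ by $b_ih_k$ in each term. The total error is $O(K^{-1}(1+|i-k|)^{-1})$. If $i\le k$, Taylor expansion in $\tau$ and evenness give $\sum_{j\in\mathbb Z}b_jh_j(i-j)=b_i\mathbf e+O(K^{-2})$, and we make the same replacement in the terms with $j>k$. Summing the squared errors over $i$ proves the estimate.

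For the third estimate, first let $k\le3K$. Then $bv_k-v_k$ and $(b^{-1}-I)Sbv_k$ are negligible. If $k>3K$, then $\tilde SU_k=U_k$ by property 2. With $\varsigma$ the kernel of $\tilde S$,
$$(\tilde SbU_k-bU_k)(i)=\sum_m\varsigma(m)(b_{i-m}-b_i)\big(U_k(i-m)-U_k(i)\big)+U_k(i)\sum_m\varsigma(m)(b_{i-m}-b_i).$$
The first term has norm $O(K^{-1})$, since $\|U_k(\cdot-m)-U_k\|\le|m|$. The second is $O(K^{-2})$ at each $i$, by evenness. So on $J$, up to $O(K^{-1})$ in norm, $\tilde S$ fixes $bU_k$ and hence also $(I-b)U_k$. Truncation to $J$ has a negligible effect in $S(b^{-1}-I)Sbv_k$, because $b_i=1$ for $i\le4K$ and $k\le n/10$. This vector therefore equals $(I-b)v_k+O(K^{-1})$, as required.

*(e) The function.* Let $-1\le k<j<N$. Since $\psi_j$ and $\psi_k$ decay rapidly and have sum zero, there is a constant $R$ such that the first components of $v_j-v_k$ sum to at least $j-k-\frac12$ over $J\cap[k-R,j+R]$. So $\|v_j-v_k\|$ is bounded below by a positive constant. By (4.8), so is $\|x_{j+1}-x_{k+1}\|_A$.

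Lemma 4.1 now applies with constant radii and $\xi=O(K^{-1})=O(\kappa^{-1/2})$. Since $D^{-T}g_0\equiv\mathbf e$ and $W^{-1}\succeq\lambda I$, we have $f(x_0)\ge\lambda n/2\ge20K$. Also $\min f\le f(0)=O(1)$. By convexity,
$$f(x_0)-f(x_N)\le\sum_{k<N}b_kg_k^Tv_k=\sum_{k<N}\frac{b_k}{\pi_k}\le(9+o(1))K.$$
Hence $t_N>t_0/2$. ∎

Table 1 collects the results for $\eta=0$.

**Table 1:** Worst-case number of iterations to halve the initial error, with exact line search and no restart, as $\kappa\to\infty$. Here $C$ is the constant of Theorem 4.1.

| $\delta$ | FR | PRP |
|---|---|---|
| $O(1/\kappa)$ | $O(\sqrt\kappa)$ | $O(\sqrt\kappa)$ |
| $o(\kappa^{-1}\log\kappa)$ | $O(\sqrt\kappa)$ | at most $\kappa^{1/2+o(1)}$ |
| $C\kappa^{-1}\log\kappa\le\delta\le1/(50\sqrt\kappa)$ | $O(\sqrt\kappa)$ | $\Omega(\kappa)$ |
| $\delta\sqrt\kappa\to\infty$ | not $O(\sqrt\kappa)$ | $\Omega(\kappa)$ |

## V. CONCLUSION

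Under exact line search, the multiplier $|\theta|/s^Ty$ of the modified secant equation determines whether the conjugate gradient method is sure to halve the initial error as quickly as on quadratics. For FR the threshold has order $\kappa^{-1/2}$. For PRP the exponent $1/2$ is lost at order $\kappa^{-1}\log\kappa$.

The lower bounds concern runs without restarts. We have not shown that the tolerance $M/100$ for $|\theta|/s^Ts$ in Theorem 3.1 has the best possible order. Inexact searches, including the Armijo search of [1], are not covered.

## REFERENCES

[1] W. Shi, G. Chen, Z. Zhu, A new conjugate gradient method with the new Armijo search based on a modified secant equations, International Journal of Advanced Research in Science, Engineering and Technology, 5(7) (2018).

[2] J. Z. Zhang, N. Y. Deng, L. H. Chen, New quasi-Newton equation and related methods for unconstrained optimization, Journal of Optimization Theory and Applications, 102 (1999), 147–167.

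[3] S. Das Gupta, R. M. Freund, X. A. Sun, A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[4] S. Karimi, S. A. Vavasis, Nonlinear conjugate gradient for smooth convex functions, arXiv:2111.11613.

[5] C. C. Paige, Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem, Linear Algebra and its Applications, 34 (1980), 235–258.

[6] A. Greenbaum, Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences, Linear Algebra and its Applications, 113 (1989), 7–63.

[7] Y. H. Dai, C. X. Kou, A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search, SIAM Journal on Optimization, 23 (2013), 296–320.

[8] H. Crowder, P. Wolfe, Linear convergence of the conjugate gradient method, IBM Journal of Research and Development, 16 (1972), 431–433.

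[9] M. J. D. Powell, Some convergence properties of the conjugate gradient method, Mathematical Programming, 11 (1976), 42–49.

[10] I. Kuruzov, I. Dorofeev, A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727.

[11] M. J. D. Powell, Restart procedures for the conjugate gradient method, Mathematical Programming, 12 (1977), 241–254.

[12] G. Zoutendijk, Nonlinear programming, computational methods, in Integer and Nonlinear Programming, North-Holland, 1970, 37–86.

[13] M. R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, Journal of Research of the National Bureau of Standards, 49 (1952), 409–436.
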